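# The limits of model transfer under general conditional shift: a sharp storage–accuracy trade-off for generalized additive logits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under general conditional shift (GCS), Lang and Liu (2025) estimate the class proportions of an unlabelled target population from a network trained on source data. Their error bound has the nonparametric rate of the network. We ask how far this rate can be improved when the source may hand over any summary of $B$ bits. Suppose that the logits follow a generalized additive model in $d\ge5$ variables with Lipschitz components and link, that the covariate density ratio is bounded, that the class separation is fixed, and that both samples have size $n$. For $B\ge Cn^{1/3}$, we prove that the minimax error is of the exact order
$$\min\{n^{-1/3},\sqrt{(\log B)/B}\}+n^{-1/2}.$$
Thus enlarging the summary from $n^{1/3}$ to $n^{2/3}\log n$ bits does not improve the rate. The parametric rate requires order $n\log n$ bits, as many as listing the source records, whereas $O(\log n)$ bits suffice under label shift. The $n\log n$ requirement also holds at every higher finite smoothness if $d$ is large enough. For weakly separated classes, the same barrier can make consistent classification impossible from a transferred network, although it is possible from the records.

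## 1 Introduction

In transfer learning, the user of a model often has no access to the data on which it was trained. The source site releases a fitted network, and the target site adapts it using unlabelled observations. This is attractive when the classification function has low intrinsic dimension, because an accurate network is then much smaller than its training set. This paper determines the statistical price of that arrangement in a basic compositional model under general conditional shift.

### 1.1 Problem statement

Let $X\in[0,1]^d$ and $Y\in[k]=\{1,\dots,k\}$, with $k\ge2$. The source site holds a sample $\mathcal D_P$ of $n_P$ independent copies of $(X,Y)$ from $P$. Independently, the target site holds $n_Q$ independent copies of $X$ from $Q$.

**Assumption 1** (GCS; Lang and Liu, 2025). There is an unknown function $h$ such that $dQ_{X\mid Y=l}=h\,dP_{X\mid Y=l}$ for every $l\in[k]$.

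Label shift is the case $h\equiv1$. Lang and Liu fit the source classification function by a sparse deep network and insert it into a pseudo-likelihood for the target class proportions $\pi_Q$. Their Theorem 2 bounds the error by a multiple of $\gamma_{n_P}\log^2n_P+n_Q^{-1/2}$, where $\gamma_{n_P}$ is the nonparametric regression rate of their composite smoothness class.

Since $\pi_Q$ is finite-dimensional, one may hope to do better by recalibrating the network, enlarging it, or attaching validation statistics. The following definition covers all such devices.

**Definition 1.** In a *$B$-bit procedure*, the source computes from $\mathcal D_P$ a summary $T$ taking at most $2^B$ values. The target computes an estimator $\hat\pi$ and a classifier $\hat f$ from $T$ and its own sample. Both sites have unlimited computation and may share a random seed independent of the data.

### 1.2 Our contributions

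We work in the first example of Lang and Liu, the generalized additive model (GAM) with unknown link. Its components have smoothness $\theta_0$ and its link has smoothness $\theta_2$. The covariate density ratio is bounded throughout, and the class separation is fixed in items 1–3.

1. **The sharp trade-off.** Let $\theta_0,\theta_2\le1$, $\theta_0\theta_2>1/2$ and $d\ge5$. For all $B\ge C_0n_P\gamma_{n_P}^2$, the minimax error for $\pi_Q$ is, up to constants,
$$\min\Big\{\gamma_{n_P},\sqrt{\frac{\log B}{B}}\Big\}+n_P^{-1/2}+n_Q^{-1/2}.$$
It is attained by sending either a fitted model or a subsample of the records.

2. **How far the known bound can be improved.** In the same regime, the rate of Lang and Liu is optimal, up to its logarithmic factor, among all procedures whose summary is the size of their network. It remains so for polynomially larger summaries. Without a storage limit, the rate improves to $n_P^{-1/2}+n_Q^{-1/2}$.

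3. **The cost of the parametric rate.** Let $n_Q\ge n_P=n$. Suppose that the effective smoothness $\kappa$ in (1) exceeds $1/2$ and that $d>2\theta_0\theta_2$. Then error $O(n^{-1/2})$ is attainable if and only if $B\gtrsim n\log n$. Yet the true classification function can be described to that accuracy with $O(n^{1/(2\kappa)})$ bits.

4. **Classification.** Take the Lipschitz GAM with $d\ge5$, $n_P=n_Q=n$ and separation parameter $n^{-1/3}$. Every procedure with $B\le n^{2/3}\log n$ has worst-case excess risk bounded away from zero. With $n\log n$ bits, excess risk $O(n^{-1/6})$ is attainable.

In short, low intrinsic dimension reduces the number of source observations needed for learning, but it need not reduce what must be retained about them for transfer.

### 1.3 Related works

GCS is the *invariant density ratio* shift of Tasche (2014, 2017), who showed that the population maximum likelihood equation recovers the class proportions under it. Lemma 1 is a quantitative form of that fact. Under label shift, parametric rates for $\pi_Q$ are known (Lipton et al., 2018; Vaz et al., 2019; Garg et al., 2020), as are minimax classification rates (Maity et al., 2022). Regression rates for the GAM are due to Horowitz and Mammen (2007), and for deep networks to Schmidt-Hieber (2020). Our upper bound adapts the balancing correction of Hirshberg and Wager (2021).

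Nonparametric estimation under communication or memory limits has been studied for classical smoothness classes (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020; Quan and Lin, 2022). Brown et al. (2021) and Feldman et al. (2025) prove that accurate learners must memorize training data in certain high-dimensional cluster problems. They are the closest precedents for our conclusion. Here the dimension is fixed, the function is learnable at a dimension-free rate, and the need to retain data comes from the unknown shift.

Our lower bound reduces to a one-way correlation problem, of the type studied by Ahlswede and Csiszár (1986) and Hadar et al. (2019), with a rank-one tensor as the hidden variable. Second-moment calculations for spiked tensors appear in Montanari et al. (2015), and communication bounds for tensor PCA in Dudeja and Hsu (2022). Independent posterior draws, or replicas, are a standard device in spin glass theory. OpenAI (2026) uses them to bound the information in a message for Gaussian regression. To our knowledge, the information bound in Lemma 2 and the resulting trade-off are new.

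### 1.4 Organization

Section 2 specifies the model, and Section 3 describes two transfer procedures. Section 4 states the upper and lower bounds, and Section 5 discusses what remains open. All proofs are in the supplementary material at the end.

## 2 Nonparametric setting and identifiability

### 2.1 Notation

Let $\eta(x)\in\mathbb R^k$ have entries $P(Y=l\mid X=x)$. The vectors $\pi_P,\pi_Q$ of class proportions lie in the simplex $\Pi\subset\mathbb R^k$. Put $v_l=\eta_l/\pi_{P,l}=dP_{X\mid Y=l}/dP_X$.

We write $\mathcal E_Q(f)$ for the target misclassification probability of $f$ minus that of the Bayes classifier. The average of a function $F$ over the target sample is $\hat QF$. The vectors $e_1,\dots,e_k$ form the standard basis, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural, and $\mathcal I$ denotes mutual information.

### 2.2 Nonparametric setting

Let $\mathcal H^\theta(E,M)$ be the Hölder ball of smoothness $\theta$ and radius $M\ge1$ on an interval $E$. Its norm includes the supremum norm, and $\theta=1$ means Lipschitz.

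**Definition 2** (GAM). The class $\mathcal A$ consists of the functions $x\mapsto H(\sum_{j=1}^df_j(x_j))$ with $f_j\in\mathcal H^{\theta_0}([0,1],M)$ and $H\in\mathcal H^{\theta_2}([-dM,dM],M)$.

Define
$$\kappa=\min\{\theta_0(\theta_2\wedge1),\theta_2\},\qquad \nu=\theta_0\theta_2,\qquad\omega=(\theta_0\wedge1)(\theta_2\wedge1),\qquad\gamma_n=n^{-\kappa/(2\kappa+1)}.\tag{1}$$
We have $\omega\le\kappa\le\nu$, with equality throughout when $\theta_0,\theta_2\le1$.

Let $\mathcal F$ be the class of probability vectors $\eta$ whose logits $\log(\eta_l/\eta_k)$, $l<k$, belong to $\mathcal A$. Its members are uniformly $\omega$-Hölder and have entries at least $b_0=e^{-2M}/k$. Its $\epsilon$-entropy in the supremum norm is $O(\epsilon^{-1/\kappa})$. To see this, cover each $f_j$ at precision $\epsilon^{1/(\theta_2\wedge1)}$ and $H$ at precision $\epsilon$, using the fact that a univariate $\theta$-Hölder ball has entropy $O(\epsilon^{-1/\theta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

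**Assumption 2.** The pair $(P,Q)$ satisfies:

(i) Assumption 1 holds and $\pi_Q$ has positive entries;

(ii) $\eta\in\mathcal F$;

(iii) $dQ_X/dP_X\le\tilde c$, where $\tilde c>1$;

(iv) for every $a\in\mathbb R^k$ with $\mathbf 1^\top a=0$,
$$\mathbb E_{Q_X}\frac{(a^\top v)^2}{(\mathbf 1^\top v)^2}\ge\Lambda\sum_{l<k}a_l^2.$$

These are the conditions of Lang and Liu for the GAM. Part (iv) says that the eigenvalue $c_\lambda$ on which their constants depend is at least $\Lambda\in(0,1]$. We call $\Lambda$ the separation.

Let $\mathcal P(\Lambda)$ be the set of all such pairs, with $h$ free to vary. Define
$$\mathcal R_\pi(B)=\inf\sup_{\mathcal P(\Lambda)}\mathbb E\|\hat\pi-\pi_Q\|,\qquad\mathcal R_{\mathcal E}(B)=\inf\sup_{\mathcal P(\Lambda)}\mathbb E\,\mathcal E_Q(\hat f),$$
where the infima range over $B$-bit procedures. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(k,d,\theta_0,\theta_2,M,\tilde c)$. They may also depend on $\Lambda$ when we say that $\Lambda$ is fixed.

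### 2.3 Identifiability

For $\pi\in\Pi$ and $z,y\in[b_0,1]^k$, define
$$s_l(\pi,z,y)=\frac{y_l/z_l}{\sum_j\pi_jy_j/z_j},\qquad\Psi(\pi)=\mathbb E_{Q_X}\,s(\pi,\pi_P,\eta(X)).$$
The map $s$ and its derivatives of order at most two are bounded on this domain.

**Lemma 1.** Under Assumption 2, $\Psi(\pi_Q)=\mathbf 1$, and $\|\pi-\pi_Q\|\le(k/\Lambda)\|\Psi(\pi)-\mathbf 1\|$ for every $\pi\in\Pi$.

Given an estimate $\hat\Psi$, we let $\hat\pi$ minimize $\|\hat\Psi(\pi)-\mathbf 1\|$ over $\Pi$. Lemma 1 then yields
$$\|\hat\pi-\pi_Q\|\le\frac{2k}{\Lambda}\sup_{\pi\in\Pi}\|\hat\Psi(\pi)-\Psi(\pi)\|.\tag{2}$$

## 3 Two transfer procedures

### 3.1 Transferring a model

From $N$ source observations, let $\hat\eta$ minimize $\sum_i\|e_{Y_i}-\eta'(X_i)\|^2$ over $\eta'$ in a minimal $\gamma_N$-net contained in $\mathcal F$. Let $\hat\pi_P$ be the vector of label frequencies, with entries below $b_0$ raised to $b_0$. We call $(\hat\eta,\hat\pi_P)$ the *pilot*. It occupies $O(N\gamma_N^2)$ bits.

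The first procedure sends the pilot with $N=n_P$ and uses $\hat\Psi(\pi)=\hat Q\,s(\pi,\hat\pi_P,\hat\eta)$. It is the analogue of the method of Lang and Liu, with a finite net in place of the network class.

### 3.2 Transferring records

Fix $2\le N\le n_P/2$ and compute the pilot from $N$ observations. Let $(X_i,Y_i)_{i\le N}$ be $N$ further observations. Round each $X_i$ to a point $\tilde X_i$ of a grid with mesh at most $N^{-1/(2\omega)}$ and $\Gamma\lesssim N^{d/(2\omega)}$ points.

The source sends the pilot and the table of counts of $(\tilde X_i,Y_i)$. There are at most $\min\{(k\Gamma)^N,2^{N+k\Gamma}\}$ such tables. The summary therefore takes $O(N\log N)$ bits, and only $O(N)$ bits if $d\le2\omega$.

The target forms
$$J_\pi(x)=\partial_ys(\pi,\hat\pi_P,\hat\eta(x)),\qquad F_{\pi,\eta'}=J_\pi\,(\eta'-\hat\eta).$$
It chooses $\hat w\in[0,\tilde c]^N$ to minimize the imbalance
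$$\operatorname{Imb}(w)=\sup_{\pi\in\Pi,\ \eta'\in\mathcal F}\Big\|\hat QF_{\pi,\eta'}-\frac1N\sum_iw_iF_{\pi,\eta'}(\tilde X_i)\Big\|.$$
Averaging the weights at a grid point does not change the imbalance. We may thus take one weight per grid point, chosen without using the labels $Y_i$. Finally, set
$$\hat\Psi(\pi)=\hat Q\,s(\pi,\hat\pi_P,\hat\eta)+\frac1N\sum_i\hat w_iJ_\pi(\tilde X_i)\{e_{Y_i}-\hat\eta(\tilde X_i)\}.\tag{3}$$

### 3.3 The classifier

With either estimate $\hat\pi$, we use $\hat f(x)=\arg\max_l\hat\pi_l\hat\eta_l(x)/\hat\pi_{P,l}$. The pilot in this formula is the one computed from all $n_P$ observations, which is included in the summary.

## 4 Asymptotics

### 4.1 Upper bounds

**Theorem 1.** Let $\kappa>1/2$. There is a constant $C_0\ge3$ such that, for $B\ge C_0n_P\gamma_{n_P}^2$,
$$\mathcal R_\pi(B)\lesssim\frac{r_B}{\Lambda},\qquad\mathcal R_{\mathcal E}(B)\lesssim\gamma_{n_P}+\frac{r_B}\Lambda,$$
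where
$$r_B=\min\Big\{\gamma_{n_P},\sqrt{\frac{\log B}B}\Big\}+n_P^{-1/2}+n_Q^{-1/2}.$$

The two terms in the minimum correspond to the two procedures of Section 3.

### 4.2 Minimax optimality

The next theorem is our main result.

**Theorem 2.** Let $\theta_0,\theta_2>0$ and $d\ge2\nu+3$. There is a constant $\Lambda_0>0$ such that, for all $\Lambda\le\Lambda_0$, $n_P,n_Q\ge1$ and $B\ge3$,
$$\mathcal R_\pi(B)\wedge\mathcal R_{\mathcal E}(B)\gtrsim1\wedge\left[\frac1\Lambda\min\Big\{n_P^{-\nu/(2\nu+1)},\sqrt{\frac{\log B}B}\Big\}+\frac1{\Lambda\sqrt{n_P}}+\frac1{\sqrt{n_Q}}\right].$$

The idea is that an oscillating link turns a sum of $d$ univariate patterns into their parity. The GAM therefore contains weak signals specified by only $dm$ signs but spread over $m^d$ cells. A shift function aligned with such a signal changes $\pi_Q$, and the direction of the change depends on their relative sign. The source cannot identify the signal, so it does not know which feature of its data the target will need.

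**Corollary 1.** Let $\theta_0,\theta_2\le1$, $\theta_0\theta_2>1/2$ and $d\ge5$, and fix $\Lambda\le\Lambda_0$. Then $\mathcal R_\pi(B)\asymp r_B$ for all $n_P,n_Q$ and all $B\ge C_0n_P\gamma_{n_P}^2$.

This follows from Theorems 1 and 2, since here $\nu=\kappa\le1$. In particular, the minimax error is of order $\gamma_{n_P}+n_Q^{-1/2}$ throughout the range
$$C_0\,n_P^{1/(2\kappa+1)}\le B\le n_P^{2\kappa/(2\kappa+1)}\log n_P.\tag{4}$$

**Remark 1.** The networks of Lang and Liu have depth $O(\log n_P)$, width at most $n_P$, and $O(n_P\gamma_{n_P}^2\log n_P)$ nonzero weights bounded by one. By Lemma 5 of Schmidt-Hieber (2020), such a network can be stored to uniform precision $1/n_P$ in $O(n_P\gamma_{n_P}^2\log^3n_P)$ bits. For large $n_P$, this budget lies in the range (4). Under the conditions of Corollary 1, no use of the stored network can therefore improve their bound for $\pi_Q$ by more than its logarithmic factor.

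**Example 1** (Lipschitz GAM). Let $\theta_0=\theta_2=1$, $d\ge5$ and $n_P=n_Q=n$. For fixed $\Lambda\le\Lambda_0$, Corollary 1 gives the following rates.

| Size of the summary | Minimax error for $\pi_Q$ | Optimal summary |
|---|---|---|
| $C_0n^{1/3}\le B\le n^{2/3}\log n$ | $n^{-1/3}$ | a fitted model |
| $n^{2/3}\log n\le B\le n\log n$ | $\sqrt{(\log n)/B}$ | order $B/\log n$ records |
| $B\ge n\log n$ | $n^{-1/2}$ | order $n$ records |

For fixed $\Lambda$, a fitted model already gives excess risk $O(n^{-1/3})$, in agreement with Lang and Liu. Now let $\Lambda=n^{-1/3}$. For large $n$, Theorem 2 gives $\mathcal R_{\mathcal E}(B)\gtrsim1$ whenever $B\le n^{2/3}\log n$. Theorem 1 gives $\mathcal R_{\mathcal E}(B)\lesssim n^{-1/6}$ whenever $B\ge n\log n$.

### 4.3 The cost of the parametric rate

At the parametric rate, a weaker condition on $d$ suffices. The constant $\Lambda_0$ is defined for every $d$ in Section S3.

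**Theorem 3.** Let $\kappa>1/2$, fix $\Lambda\le\Lambda_0$, and let $n_Q\ge n_P=n\to\infty$.

(i) If $d>2\nu$, then $\mathcal R_\pi(B_n)=O(n^{-1/2})$ if and only if $\liminf B_n/(n\log n)>0$.

(ii) If $d\le2\omega$, then error $O(n^{-1/2})$ is attainable with $O(n)$ bits.

(iii) On the label shift subclass $h\equiv1$, error $O(n^{-1/2})$ is attainable with $O(\log n)$ bits, for every $d$.

When $\theta_0,\theta_2\le1$, part (ii) shows that the dimension condition in (i) is sharp. Part (iii) is the moment method of Lipton et al. (2018), included for comparison.

**Remark 2** (Memorization). For $\nu\ge1/2$, the lower bounds in Theorems 2 and 3(i) also hold for randomized summaries of unlimited length that satisfy $\mathcal I(\mathcal D_P;T)\le B\log2$ under every source law in the model. Any shared seed is counted as part of $T$. This information is the excess memorization of Feldman et al. (2025). In the setting of Theorem 3(i), a root-$n$ procedure must thus retain, for some source law, order $n\log n$ bits about the particular sample, beyond anything it learns about that law.

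## 5 Discussion

For a GAM of low smoothness, Corollary 1 shows that a fitted model is a rate-optimal summary until the budget is large enough for a raw subsample to beat it. The obstruction needs little departure from label shift. By decreasing $c_0$ in Section S3, the lower bounds hold with $\|h-1\|_\infty$ below any prescribed positive constant, with only their constants affected.

Several cases remain open. We have not determined the whole trade-off for $d\le4$, for $\kappa\le1/2$, or for $B<C_0n_P\gamma_{n_P}^2$. When $\nu>\kappa>1/2$ and $d\ge2\nu+3$, our bounds for $\pi_Q$ at fixed $\Lambda$ match for $B\ge n_P^{2\nu/(2\nu+1)}\log n_P$, but can differ for smaller $B$.

The covariate densities in our construction are bounded above but vanish on part of the cube, as the model permits. Our procedures are not claimed to be computationally efficient. It would also be interesting to know how much is saved when the target may send a message first.

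## Supplementary material

### S1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Under GCS, $dQ_X/dP_X=h\,\pi_Q^\top v$. Hence $\Psi_l(\pi_Q)=\int hv_l\,dP_X=1$. For $a=\pi_Q-\pi$,
$$a^\top\{\Psi(\pi)-\Psi(\pi_Q)\}=\mathbb E_{Q_X}\frac{(a^\top v)^2}{(\pi^\top v)(\pi_Q^\top v)}\ge\Lambda\sum_{l<k}a_l^2\ge\frac\Lambda k\|a\|^2.$$
The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 1.* We use the following consequence of Hoeffding's inequality and Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.8). Let $O_1,\dots,O_N$ be independent, and let the functions $f_{i,a}$ be uniformly bounded. Suppose the index set has entropy $O(\epsilon^{-\alpha})$, with $\alpha<2$, in the metric $\max_i\|f_{i,a}-f_{i,a'}\|_\infty$. Then
$$\mathbb E\sup_a\Big|\frac1N\sum_i\{f_{i,a}(O_i)-\mathbb Ef_{i,a}(O_i)\}\Big|\lesssim N^{-1/2}.\tag{5}$$

*The pilot.* The excess squared loss of $\eta'$ is bounded. Its mean is $\|\eta'-\eta\|_{L^2(P_X)}^2$, and its variance is at most a constant times its mean. Bernstein's inequality and a union bound over the net give $\|\hat\eta-\eta\|^2_{L^2(P_X)}\lesssim\gamma_N^2+x/N$ with probability at least $1-e^{-x}$. Together with Assumption 2(iii), this yields
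$$\mathbb E\|\hat\eta-\eta\|_{L^2(Q_X)}^2\lesssim\gamma_N^2,\qquad\mathbb E\|\hat\pi_P-\pi_P\|\lesssim N^{-1/2}.\tag{6}$$

*Transferring a model.* Put $\tilde\Psi(\pi)=\hat Q\,s(\pi,\pi_P,\eta)$. By (5), $\mathbb E\sup\|\tilde\Psi-\Psi\|\lesssim n_Q^{-1/2}$. Since $s$ is Lipschitz, (6) gives $\mathbb E\sup\|\hat\Psi-\Psi\|\lesssim\gamma_{n_P}+n_Q^{-1/2}$.

*Transferring records.* Condition on the pilot. The functions $F_{\pi,\eta'}$ are uniformly bounded and $\omega$-Hölder, and their class has entropy $O(\epsilon^{-1/\kappa})$. The weights $w_i^0=(dQ_X/dP_X)(X_i)$ are feasible. Replacing $\tilde X_i$ by $X_i$ changes their imbalance by $O(N^{-1/2})$. After this replacement, both averages in the imbalance have mean $\mathbb E_{Q_X}F_{\pi,\eta'}$. Hence (5) gives
$$\mathbb E\operatorname{Imb}(\hat w)\le\mathbb E\operatorname{Imb}(w^0)\lesssim N^{-1/2}+n_Q^{-1/2}.$$

In (3), write
$$e_{Y_i}-\hat\eta(\tilde X_i)=\{e_{Y_i}-\eta(X_i)\}+\{\eta(X_i)-\eta(\tilde X_i)\}+(\eta-\hat\eta)(\tilde X_i).$$
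Given the pilot and all covariates, the weights are fixed and the first terms are independent and centred. By (5), their contribution to (3) has expected supremum $O(N^{-1/2})$. The second terms contribute $O(N^{-1/2})$. The third terms contribute $\hat QF_{\pi,\eta}$, up to an error of at most $\operatorname{Imb}(\hat w)$.

By Taylor's theorem, uniformly in $\pi$ and $x$,
$$s(\pi,\hat\pi_P,\hat\eta(x))+F_{\pi,\eta}(x)=s(\pi,\pi_P,\eta(x))+O\big(\|\hat\eta(x)-\eta(x)\|^2+\|\hat\pi_P-\pi_P\|\big).$$
Since $\kappa>1/2$, we have $\gamma_N^2\le N^{-1/2}$. Using (6) and the bound for $\tilde\Psi$, we obtain
$$\mathbb E\sup\|\hat\Psi-\Psi\|\lesssim N^{-1/2}+n_Q^{-1/2}.\tag{7}$$

*Conclusion.* The theorem is trivial for $n_P<4$. Otherwise, take $N=\lfloor\min\{n_P/2,cB/\log B\}\rfloor$. For small $c$ and large $C_0$, we have $N\ge2$ and the two summaries fit together in $B$ bits. Choose the procedure with the smaller bound and apply (2). This proves the first claim.

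By Bayes' formula, $Q(Y=l\mid X=x)=\pi_{Q,l}\,s_l(\pi_Q,\pi_P,\eta(x))$. The excess risk of a plug-in rule is at most the sum of the $L^1(Q_X)$ errors of its class probabilities. By (6), this sum has expectation $O(\gamma_{n_P}+\mathbb E\|\hat\pi-\pi_Q\|)$, which proves the second claim. ∎

### S2 An information bound for noisy parities

Let $a_1,\dots,a_d$ be independent and uniform on $\{\pm1\}^m$, and put
$$S(i)=\prod_{j=1}^da_j(i_j),\qquad i\in[m]^d.$$
The law $\varpi$ of $S$ is invariant under $S\mapsto-S$.

Given $S$, let $Z=(I_t,\xi_t)_{t\le n}$ consist of independent pairs. Here $I_t$ is uniform on $[m]^d$, and $\xi_t\in\{\pm1\}$ has conditional mean $\delta S(I_t)$. Call a randomized function $T$ of $Z$ *uninformative* if the law of $(T,S)$ is within total variation distance $1/4$ of $\rho\otimes\varpi$ for some law $\rho$.

**Lemma 2.** Let $d\ge2$ and $\iota>0$. There are $c_*>0$ and $m_0$, depending only on $(d,\iota)$, with the following property. Suppose that $m\ge m_0$, $0<\delta\le1/2$, and that $\lambda=n\delta^2$ satisfies
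$$\lambda\le m/4,\qquad\lambda^3\le c_*\delta^2m^d,\qquad(1+\lambda)^2\le\delta^2m^{d-\iota}.\tag{8}$$
Then every $T$ with $\mathcal I(Z;T)\le c_*\delta^{-2}\log m$ is uninformative.

*Proof.* Write $D=m^d$. Let $\mathbb P_0$ be the law of $Z$ when $\delta=0$, with expectation $\mathbb E_0$. Define
$$L_S=\prod_{t\le n}\{1+\delta\xi_tS(I_t)\},\qquad W=\int L_S\,d\varpi,\qquad\bar S_Z(i)=\frac1W\int L_S\,S(i)\,d\varpi.$$
Thus $W$ is the marginal density of $Z$ relative to $\mathbb P_0$, and $\bar S_Z$ is the posterior mean of $S$.

*Step 1: the posterior mean is small.* For independent $S,S'\sim\varpi$, let $R=D^{-1}\sum_iS(i)S'(i)$. Then $R=\prod_{j\le d}R_j$, where the $R_j$ are independent averages of $m$ uniform signs. In particular, $R$ is symmetric and $2|R|\le R_1^2+R_2^2$.

The even moments of $R_j$ are at most those of $N(0,1/m)$. Hence
$$\mathbb Ee^{2\lambda|R|}\le(1-2\lambda/m)^{-1}\le2,\qquad\mathbb ER^8\le105^dD^{-4}.$$
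It follows, by Cauchy–Schwarz for the second bound, that
$$\mathbb E_0W^2=\mathbb E(1+\delta^2R)^n\le2,\qquad\mathbb E\big[R^4e^{\lambda|R|}\big]\le C_dD^{-2}.\tag{9}$$

Expand $L_S$ as a multilinear polynomial in $\xi_1,\dots,\xi_n$, and let $L_S'$ collect the terms of degree at least two. The variables $S(i)$ are centred and orthonormal under $\varpi$, so
$$W\bar S_Z(i)=\delta\sum_t\xi_t1\{I_t=i\}+U(i),\qquad U(i)=\int L_S'\,S(i)\,d\varpi.\tag{10}$$
Distinct monomials are orthogonal under $\mathbb P_0$. Therefore
$$\mathbb E_0\sum_iU(i)^2=D\sum_{j\ge2}\binom nj\delta^{2j}\,\mathbb ER^{j+1}\le D\lambda^3\,\mathbb E\big[R^4e^{\lambda|R|}\big]\le\frac{C_d\lambda^3}D.\tag{11}$$
The term $j=2$ vanishes here because $\mathbb ER^3=0$.

Let $j_0=\lceil(d+1)/\iota\rceil$, and let $G$ be the event that

- $W\ge1/100$;
- $\sum_iU(i)^2\le\delta^2$;
- no cell occurs more than $j_0$ times among $I_1,\dots,I_n$.

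Under the marginal law of $Z$, the first condition fails with probability at most $1/100$. By (9), (11), Markov's inequality and Cauchy–Schwarz, the second fails with probability at most $(2C_dc_*)^{1/2}$. Since (8) implies $n\le m^{d-\iota}$, the third fails with probability at most $D(n/D)^{j_0+1}\le1/m$. Thus $g=\Pr(G)\ge0.97$ for small $c_*$ and large $m_0$.

On $G$, equation (10) gives
$$\max_i|\bar S_Z(i)|\le C_1\delta,\qquad\sum_i\bar S_Z(i)^2\le C_2n\delta^2,\tag{12}$$
where $C_1,C_2$ depend only on $j_0$.

*Step 2: many posterior draws are nearly independent.* In this step, condition the law of $Z$ on $G$, so that its density relative to $\mathbb P_0$ is $1_GW/g$. Given $Z$, draw $\mathbf S=(S_1,\dots,S_K)$ independently from the posterior, and independently of $T$. The density of $\mathbf S$ relative to $\varpi^{\otimes K}$ is
$$f(\mathbf S)=g^{-1}\,\mathbb E_0\Big[1_GW^{1-K}\prod_{j\le K}L_{S_j}\Big].$$
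Also, $\mathbb E_0\prod_jL_{S_j}=\Phi(\mathbf S)^n$, where
$$\Phi(\mathbf S)=\frac1{2D}\sum_{i}\sum_{\xi=\pm1}\prod_{j\le K}\{1+\delta\xi S_j(i)\}.$$

Compare the conditional law of $Z$ given $\mathbf S$ with the law whose density is $\prod_jL_{S_j}/\Phi(\mathbf S)^n$. Their Kullback–Leibler divergence is nonnegative. Averaging over $\mathbf S$ gives
$$0\le-(K-1)\,\mathbb E\log W-\log g-\mathbb E\log f+n\,\mathbb E\log\Phi.$$
The divergence of the law of $Z$ from $\mathbb P_0$ is also nonnegative, so $\mathbb E\log W\ge\log g$.

By the conditional independence of the draws,
$$\mathbb E(\Phi\mid Z)=\frac1{2D}\sum_{i,\xi}\{1+\delta\xi\bar S_Z(i)\}^K\le\frac1D\sum_i\cosh\{K\delta\bar S_Z(i)\}.$$
Now use $\log\Phi\le\Phi-1$, the inequality $\cosh x-1\le x^2e^{|x|}$, and (12). We obtain
$$\frac1K\,\mathbb E\log f\le\log\frac1g+C_2K\delta^2e^{C_1K\delta^2}\,\frac{n^2\delta^2}D.$$
By (8), $n^2\delta^2/D=\lambda^2/(\delta^2D)\le m^{-\iota}$. Choose
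$$K=\Big\lfloor\frac{\iota\log m}{2C_1\delta^2}\Big\rfloor.$$
The last term is then $O(m^{-\iota/2}\log m)$. For large $m_0$, it follows that
$$\frac1K\operatorname{KL}\big(\operatorname{law}(\mathbf S)\,\|\,\varpi^{\otimes K}\big)=\frac1K\,\mathbb E\log f\le0.045.\tag{13}$$

*Step 3: one summary cannot be informative about all the draws.* Still conditioning on $G$, each pair $(T,S_j)$ has the law of $(T,S)$. Divergence from a product measure is at least the sum of the marginal divergences. Hence
$$K\,\mathbb E\operatorname{KL}\big(\operatorname{law}(S\mid T)\,\|\,\varpi\big)\le\mathbb E\operatorname{KL}\big(\operatorname{law}(\mathbf S\mid T)\,\|\,\varpi^{\otimes K}\big)=\mathcal I(\mathbf S;T\mid G)+\mathbb E\log f.$$
By data processing and the chain rule,
$$\mathcal I(\mathbf S;T\mid G)\le\mathcal I(Z;T\mid G)\le\mathcal I(Z;T)/g.$$
This is at most $0.015K$ if $c_*$ is small. With (13), the expected divergence of $\operatorname{law}(S\mid T)$ from $\varpi$ is at most $0.06$.

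By Pinsker's inequality, the law of $(T,S)$ given $G$ is within $\sqrt{0.03}$ of $\operatorname{law}(T\mid G)\otimes\varpi$. Removing the conditioning adds at most $0.03$, and $\sqrt{0.03}+0.03<1/4$. ∎

### S3 Embedding noisy parities in the GCS model

**Lemma 3.** There are constants $\Lambda_0>0$ and $c_2\in(0,1/4]$ with the following property. Let $\Lambda\le\Lambda_0$, $m\ge1$ and $0<\delta\le\min\{\Lambda,c_2m^{-\nu}\}$. Suppose that, in the experiment of Section S2 with $n=n_P$, every $T$ taking at most $2^B$ values is uninformative. Then, for every $n_Q$,
$$\mathcal R_\pi(B)\wedge\mathcal R_{\mathcal E}(B)\gtrsim\delta/\Lambda.$$

*Proof. Step 1: the design.* Let $b=2k+1$. For $r\in\{-k,\dots,k\}$, put $z_r=(r+k+1/2)/b$. Divide $[z_r-1/(4b),z_r+1/(4b)]$ into $m$ intervals of length $w=1/(2bm)$. Denote their centres by $z_{r,i}$ and their middle halves by $E_{r,i}$.

Let $\mu$ be the uniform law on the union of the boxes
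$$E_{r,i_1}\times E_{0,i_2}\times\dots\times E_{0,i_d}.$$
Under $\mu$, the block $r$ and the cell $I=(i_1,\dots,i_d)$ are independent and uniform. All densities below are relative to $\mu$.

*Step 2: the source.* Put $g_l=1\{r=l\}-1\{r=-l\}$ for $l\in[k]$. Let $\Delta^2=\Lambda/c_k$, where $c_k\le1$ is specified in Step 4. Set $\Lambda_0=c_kc_2^2$, so that $\Delta\le c_2\le1/4$ and $\delta\le\Delta^2$.

Give the source uniform class proportions and the class densities
$$p_1=1+u,\qquad p_2=1-u,\qquad p_l=1+\Delta g_l\quad(l\ge3),\qquad\text{where }u=\delta S(I)g_1+\Delta g_2.$$
Its covariate density is $\bar p=1+(\Delta/k)\sum_{l\ge3}g_l$.

We check that the logits belong to $\mathcal A$. On the box $(r,I)$, the logit $\log(p_l/p_k)$ has a value $\ell_l(r,S(I))$. For $|r|=1$, this value is $O(\delta)$. For other $r$, it is $O(\Delta)$ and does not depend on $S(I)$.

Fix a smooth function $\psi$ supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. With $\beta=c_1m^{-\theta_0}/(4d+4)$, define
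$$f_j(x)=\beta\sum_{r,i}1\{a_j(i)=-1\}\,\psi\Big(\frac{x-z_{r,i}}w\Big)+1\{j=1\}\,c_1\sum_rr\,\psi(b(x-z_r)).$$
A sum of disjointly supported copies of $\psi$, with heights at most $\alpha$ and width $w'\le1$, has $\theta$-Hölder norm $O(\alpha(w')^{-\theta})$. Thus $f_j\in\mathcal H^{\theta_0}([0,1],M)$ for a small constant $c_1$.

On the box $(r,I)$, we have $\sum_jf_j(x_j)=c_1r+\beta N_I$, where $N_I=\#\{j:a_j(i_j)=-1\}$. Moreover, $S(I)=(-1)^{N_I}$. Define the link
$$H_l(z)=\sum_{|r|\ne1}\ell_l(r,1)\,\psi\Big(\frac z{c_1}-r\Big)+\sum_{|r|=1}\sum_{j=0}^d\ell_l(r,(-1)^j)\,\psi\Big(\frac{z-c_1r}\beta-j\Big).$$
Since $\beta(d+1)\le c_1/4$, these bumps have disjoint supports, and $H_l(\sum_jf_j(x_j))$ equals the required logit on every box. The $\theta_2$-Hölder norm of $H_l$ is $O(\Delta+\delta m^\nu)$, which is at most $M$ for small $c_2$. This proves Assumption 2(ii).

*Step 3: the target.* Put
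$$c_0=\min\Big\{\frac1{4k},\frac{\tilde c-1}2\Big\},\qquad\zeta=\frac{c_0\delta}{\Delta^2},\qquad\tau=\zeta\delta+c_0\frac{1-\zeta^2\delta^2}{1-\zeta^2\Delta^2}.$$
Then $\zeta\le c_0$ and $\tau\le2c_0$. For $V\in\{\pm1\}$, define
$$\pi^V=\frac{\mathbf 1}k+\frac{V\zeta}2(e_1-e_2),\qquad q=\bar p+\tau VS(I)g_1,\qquad h=\frac q{\bar p+V\zeta u}.$$
The denominator of $h$ equals $\sum_l\pi_l^Vp_l$.

On the blocks with $|r|\notin\{1,2\}$ we have $h=1$, so $\int hg_l\,d\mu=0$ for $l\ge3$. Summing over the other four blocks gives
$$\int hu\,d\mu=\frac{2V}b\left\{\frac{\delta(\tau-\zeta\delta)}{1-\zeta^2\delta^2}-\frac{\zeta\Delta^2}{1-\zeta^2\Delta^2}\right\}=0.$$
Consequently $\int h\,d\mu=\int h(\bar p+V\zeta u)\,d\mu=\int q\,d\mu=1$, and $\int hp_l\,d\mu=1$ for every $l$.

The class densities $hp_l$ and the proportions $\pi^V$ therefore define a target that satisfies GCS exactly and has covariate density $q$. Also, $q/\bar p\le1+\tau\le\tilde c$.

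*Step 4: separation.* We have $v_l=p_l/\bar p$, $\mathbf 1^\top v=k$, $\bar p\le2$ and $q\ge1/2$. If $\mathbf 1^\top a=0$, then $\sum_la_lp_l=(a_1-a_2)u+\Delta\sum_{l\ge3}a_lg_l$. Hence
$$\mathbb E_{Q_X}\frac{(a^\top v)^2}{(\mathbf 1^\top v)^2}\ge\frac{\Delta^2}{4k^2b}\Big\{(a_1-a_2)^2+\sum_{l\ge3}a_l^2\Big\}\ge c_k\Delta^2\|a\|^2.$$
The last inequality holds for some $c_k\in(0,1]$ depending only on $k$, because the form in braces is positive definite on $\mathbf 1^\perp$. All the pairs indexed by $(S,V)$ thus belong to $\mathcal P(\Lambda)$.

*Step 5: reduction.* Draw $S\sim\varpi$ and an independent uniform sign $V$. It suffices to bound the average risk for each fixed value of the shared seed.

A source observation can be simulated from $(I_t,\xi_t)$ without knowing $S$, as follows. Draw $(r,Y)$ from its law at $\delta=0$. If $|r|=1$ and $Y\in\{1,2\}$, reset $Y$ to $1$ when $r\xi_t=1$ and to $2$ otherwise. Then draw $X$ uniformly from the box $(r,I_t)$. The summary $T$ is therefore a randomized function of $Z$, and so is uninformative.

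Because $\varpi$ is symmetric, the laws of $(T,VS)$ given $V=1$ and given $V=-1$ are both within $1/4$ of the same product law. The target sample depends on $(S,V)$ only through $VS$. Hence the two conditional laws of $(\hat\pi,\hat f)$ are within total variation distance $1/2$.

For any value of $\hat\pi$, its two losses sum to at least $\|\pi^{+1}-\pi^{-1}\|=\sqrt2\,\zeta$. On the block $r=0$, which has mass $1/b$, we have $q=1$ and the target class probabilities equal $\pi^V$. For every label $l$,
$$\sum_{V=\pm1}\big(\max_j\pi^V_j-\pi^V_l\big)=\zeta.$$
The contributions of this block to the two excess risks of any classifier thus sum to $\zeta/b$.

Integrate these bounds against the common part of the two conditional laws, which has mass at least $1/2$. Both average risks are at least $\zeta/(4b)$, which is of order $\delta/\Lambda$. ∎

### S4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* It suffices to prove each of the three terms separately, truncated at one. Write $n=n_P$.

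*First term.* For a large constant $A$, put
$$\epsilon=\min\Big\{\Lambda,\ n^{-\nu/(2\nu+1)},\ \sqrt{(\log B)/B}\Big\},\qquad m=\lceil A\epsilon^{-1/\nu}\rceil,\qquad\delta=c_2m^{-\nu}.$$
Then $m\ge A$, $\delta\le\Lambda$ and $\delta\asymp\epsilon$. Since $n\le(m/A)^{2\nu+1}$, we have $\lambda\le m/A$. Since $d\ge2\nu+3$, we have $\delta^2m^d\ge c_2^2m^3$. Thus (8) holds with $\iota=1/2$ when $A$ is large.

Next, $B\le\epsilon^{-2}\log B$ and $\log B\le2\sqrt B$ imply $B\le4\epsilon^{-4}$. Substituting back gives
$$B\le2\epsilon^{-2}\log(2\epsilon^{-2})\le2(1+2\nu)A^{-2\nu}\delta^{-2}\log m\le c_*\delta^{-2}\log m$$
for large $A$. As $\mathcal I(Z;T)\le B\log2$, Lemmas 2 and 3 give a lower bound of order $\epsilon/\Lambda$.

*Second term.* Take $m=1$ and $\delta=c_2\min\{\Lambda,n^{-1/2}\}$. Given $S$, the divergence of the law of $Z$ from $\mathbb P_0$ is at most $n\delta^2\le1/16$. By Pinsker's inequality every $T$ is uninformative, and Lemma 3 applies.

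*Third term.* Use the source of Section S3 with $\delta=0$. Take $h=1$ and the proportions $\pi^{\pm1}$ with $\zeta=c_0n_Q^{-1/2}$. The target covariate densities are $\bar p\pm\zeta\Delta g_2$. Their ratios to $\bar p$ are at most $\tilde c$, and Steps 2 and 4 still apply, so both pairs lie in $\mathcal P(\Lambda)$.

The source laws coincide, and the divergence between the laws of the target samples is at most $n_Q\zeta^2\le1/64$. The final argument of Step 5 gives the lower bound $\zeta/(4b)$. ∎

*Proof of Theorem 3.* (i) Sufficiency follows from Theorem 1. For necessity, suppose that $\mathcal R_\pi(B_n)\le Ln^{-1/2}$ for all large $n$. Take
$$\delta=An^{-1/2},\qquad m=\lfloor(c_2/\delta)^{1/\nu}\rfloor,\qquad\iota=(d-2\nu)/2.$$
Here $d\ge2$, since $\nu\ge\kappa>1/2$. The quantity $\lambda=A^2$ is constant and $\delta^2m^{d-\iota}\asymp m^\iota\to\infty$. Hence (8) and $\delta\le\Lambda$ hold for large $n$.

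If $B_n\le c_*\delta^{-2}\log m$, Lemmas 2 and 3 give $\mathcal R_\pi(B_n)\ge cAn^{-1/2}$, with $c>0$ independent of $A$. This is impossible once $A>L/c$. Therefore $B_n>c_*A^{-2}n\log m$ for all large $n$, and $\log m\asymp\log n$.

(ii) Use the procedure of Section 3.2 with $N=\lfloor n/2\rfloor$, together with (2) and (7).

(iii) For $\eta'\in\mathcal F$, let $A_{\eta'}$ be the matrix with columns $\mathbb E_P\{\eta'(X)\mid Y=l\}$. Under label shift, $\mathbb E_{Q_X}\eta'=A_{\eta'}\pi_Q$. If $\mathbf 1^\top a=0$, then Assumption 2 and $\mathbf 1^\top v\ge1$ give
$$\sum_j\frac{a_j}{\pi_{P,j}}(A_\eta a)_j=\mathbb E_{P_X}(a^\top v)^2\ge\frac{\Lambda\|a\|^2}{k\tilde c}.$$
Thus $\|A_\eta a\|\ge b_0\Lambda\|a\|/(k\tilde c)$.

Fix a finite net of $\mathcal F$ whose radius is a small multiple of $\Lambda$. The element nearest to $\eta$ satisfies the same inequality with half the constant. For every $\eta'$ in the net, the source sends the empirical version $\hat A_{\eta'}$, rounded to precision $1/n$, with a zero column for any empty class. This takes $O(\log n)$ bits.

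Each of the finitely many averages $\hat A_{\eta'}$ and $\hat Q\eta'$ has expected error $O(n^{-1/2})$. The minimizer over $\Pi$ of $\max_{\eta'}\|\hat Q\eta'-\hat A_{\eta'}\pi\|$ therefore also has expected error $O(n^{-1/2})$. ∎

*Proof of Remark 2.* The reduction in Lemma 3 applies to any procedure whose summary is uninformative, and the size of the summary was used only to bound $\mathcal I(Z;T)$. Under the condition of the remark,
$$\mathcal I(Z;T)\le\mathcal I(S;T)+\mathcal I(Z;T\mid S)\le(dm+B)\log2.$$
If $\nu\ge1/2$, then $\delta^{-2}\ge m$, so $dm=o(\delta^{-2}\log m)$ as $m\to\infty$. Both applications of Lemma 2 remain valid after adjusting constants. ∎

## References

Ahlswede, R. and Csiszár, I. (1986). Hypothesis testing with communication constraints. *IEEE Trans. Inform. Theory* 32.

Brown, G., Bun, M., Feldman, V., Smith, A. and Talwar, K. (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*.

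Dudeja, R. and Hsu, D. (2022). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

Feldman, V., Kornowski, G. and Lyu, X. (2025). Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.

Garg, S., Wu, Y., Balakrishnan, S. and Lipton, Z. C. (2020). A unified view of label shift estimation. *NeurIPS*.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* 35.

Lang, J. and Liu, Y. (2025). Unsupervised optimal deep transfer learning for classification under general conditional shift. arXiv:2502.12729.

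Lipton, Z. C., Wang, Y.-X. and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. *ICML*.

Maity, S., Sun, Y. and Banerjee, M. (2022). Minimax optimal approaches to the label shift problem in non-parametric settings. *J. Mach. Learn. Res.* 23.

Montanari, A., Reichman, D. and Zeitouni, O. (2015). On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. *NeurIPS*.

OpenAI (2026). Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math.

Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Szabó, B. and van Zanten, H. (2020). Adaptive distributed methods under communication constraints. *Ann. Statist.* 48.

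Tasche, D. (2014). Exact fit of simple finite mixture models. arXiv:1406.6038.

Tasche, D. (2017). Fisher consistency for prior probability shift. *J. Mach. Learn. Res.* 18.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vaz, A. F., Izbicki, R. and Stern, R. B. (2019). Quantification under prior probability shift: the ratio estimator and its extensions. *J. Mach. Learn. Res.* 20.

Zhu, Y. and Lafferty, J. (2018). Distributed nonparametric regression under communication constraints. *ICML*.
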